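# Limits on Saving Paired Cells with an Unpaired Atlas

Claude

*Autonomous unpublished manuscript*

## Abstract

An unpaired atlas describes the whole distribution of each modality, but block shrinkage, which estimates cross-modal dependence from a few paired cells, uses only its covariance. We ask whether the rest of the atlas can save more paired cells. We give the estimator both marginal distributions exactly. We then study its worst-case squared error over joint distributions whose dependence is bounded in each block and whose noise is at most $1+\varepsilon$ times that under independence.

Suppose that standardized projections have bounded $k$th moments ($k\ge4$ even), that the smaller modality has $d\to\infty$ features, and that the blocks are balanced, each with zero or non-vanishing strength. If the total strength, essentially the sum of squared canonical correlations, is bounded, then no estimator improves on oracle block shrinkage by more than a factor $1+\varepsilon+o(1)$. This holds at every budget and for all such marginals. It remains true up to strength $(k-2\varepsilon)\log d$ when the cells' block norms concentrate.

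The constant $k$ is sharp. In an explicit family of atlases with identical covariances, at strength $(k+\varepsilon)\log d$, the full distributions guarantee a fixed positive recovery with $O(d)$ paired cells. The covariances alone require order $d^2/\log d$.

## Introduction

Measuring RNA and protein in one cell is expensive, whereas atlases that measure them separately are plentiful. A recent study combined the two sources [1]. Its estimator rotates the cross-products of a few paired cells onto the principal axes of an atlas, divides them into blocks and shrinks each block. With the best multiplier for each block, the error has a closed form. From it, that study derived a law for the number of paired cells that the axes save.

The law describes an estimator that reduces the atlas to two covariance matrices. An atlas also shows clusters, skewness and nonlinear relations within each modality. Such structure restricts the possible joint distributions, and it can help alignment in practice [2]. It is therefore unclear whether the law is a limit of one method or of the data.

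Earlier theory does not decide this. Linear shrinkage is asymptotically minimax over ellipsoids in Gaussian noise [3], where there are no marginals to exploit. Efficient estimation with known marginals, or with additional unpaired samples, is understood for a fixed functional as the paired sample grows [4,5]. For Gaussian canonical directions, the dimension may also grow, more slowly than the paired sample [6]. These results concern samples large enough that shrinkage has no first-order effect. Work on unlabelled data in classification compares rates over families of distributions [7–9]. We know of no result that gives the sharp error of shrinkage as a lower bound for each of a general class of marginal distributions.

Here we prove such a bound. For marginals with bounded moments and large, balanced blocks, the error behind the law is the minimax error, provided that the dependence in all but rare cells stays below a logarithmic threshold. We then construct atlases for which the threshold is exact. Above it, their full distributions save a further factor nearly as large as the number of features.

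## Results

### An atlas fixes the marginals and leaves the coupling free

We consider one population. Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ be its centred measurements along their principal axes, with positive variances. Let $x$ and $y$ be the same coordinates scaled to unit variance. Their distributions, $\mu$ and $\nu$, are known exactly, as they would be from an unlimited atlas. A *coupling* is a joint distribution with these marginals, and $P_0$ is the independent coupling. We write $d=\min(p,q)$ and $D=pq$. Unmarked norms of vectors and matrices are Euclidean (Frobenius).

For an entry $a=(i,j)$, put
$$\theta_a=\mathbb E X_iY_j,\qquad z_a=x_iy_j,\qquad \tau_a=\operatorname{Var}(X_i)\operatorname{Var}(Y_j).$$
The matrix $\theta$ is the dependence. Each modality's axes are divided into groups, and a block $b$ is a product of two groups. Its noise under independence is $\tau_b=\sum_{a\in b}\tau_a$.

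Fix $\varepsilon\in(0,1/2]$ and bounds $r_b\ge0$. Let $\mathcal P$ be the set of couplings that satisfy, in every block,
$$\sum_{a\in b}\theta_a^2\le r_b^2,\qquad \mathbb E\sum_{a\in b}\tau_az_a^2\le(1+\varepsilon)\tau_b. \tag{1}$$
With a budget of $B\ge1$ independent paired cells, the least worst-case error is
$$\mathcal R_B=\inf_{\hat\theta}\ \sup_{P\in\mathcal P}\ \mathbb E_P\|\hat\theta-\theta\|^2 .$$
The estimator may use $\mu$, $\nu$ and the $r_b$ in any way. We say that it *guarantees recovery* $\alpha$ if its worst-case error is at most $(1-\alpha)\sum_br_b^2$.

Oracle block shrinkage multiplies the average cross-product in block $b$ by $Br_b^2/(Br_b^2+\tau_b)$. Adding squared bias and variance shows that its error on $\mathcal P$ is at most $(1+\varepsilon)\mathcal L_B$, where
$$\mathcal L_B=\sum_b\frac{r_b^2\tau_b}{Br_b^2+\tau_b}. \tag{2}$$
This is the formula behind the law of ref. 1, evaluated at the noise under independence.

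### Below a logarithmic strength, block shrinkage cannot be improved

For $a\in b$, let $\sigma_a^2=r_b^2/\tau_b$. Define
$$I_b=\sum_{a\in b}\sigma_a^2,\qquad I=\sum_bI_b,\qquad \bar v=\sum_a\sigma_a^2z_a^2 .$$
We call $I_b$ the *strength* of block $b$ and $I$ the total strength. If variances are constant within groups, $I$ is the sum of squared canonical correlations of any coupling that attains every $r_b$. The variable $\bar v$ is the strength in a single cell, and its mean under $P_0$ is $I$.

Fix an even integer $k\ge4$ and a constant $\kappa\ge1$. Consider any sequence of problems with $d\to\infty$ that satisfies four conditions.

- **(A1) Moments.** For all unit vectors $u$ and $u'$, $\mathbb E|\langle u,x\rangle|^k\le\kappa^k$ and $\mathbb E|\langle u',y\rangle|^k\le\kappa^k$.
- **(A2) Balanced blocks.** Each group holds at least a fraction $1/\kappa$ of its modality's axes. Variances within a group differ by a factor of at most $\kappa$.
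- **(A3) Non-vanishing strength.** Each $I_b$ is zero or at least $1/\kappa$, and $I>0$.
- **(A4) Threshold.** For every fixed $m$, $P_0\{\bar v>(k-\varepsilon)\log d\}=o\big((1+I)^{-m}\big)$.

Variances may differ arbitrarily between groups, and $p/q$ is unrestricted. The marginals may be discrete, skewed or multimodal.

Condition (A4) is automatic when $I$ is bounded, by Markov's inequality. It also holds when $I\le(k-2\varepsilon)\log d$ and the block norms concentrate enough that $\operatorname{Var}_{P_0}(\bar v)\le d^{-\varepsilon}$.

**Proposition 1.** *Under (A1)–(A4), uniformly over all budgets $B\ge1$,*
$$(1-o(1))\,\mathcal L_B\ \le\ \mathcal R_B\ \le\ (1+\varepsilon)\,\mathcal L_B .$$

Suppose that any method, using the entire atlas, guarantees recovery $\alpha$ with $B$ paired cells. Under these conditions, oracle block shrinkage guarantees $\alpha-\varepsilon-o(1)$ with the same cells. The bound holds for each pair of marginals separately, so no atlas that meets the conditions is an exception.

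A cruder bound holds in every dimension and for all blocks.

**Proposition 2.** *Under (A1) alone, for all $p$, $q$, $B$ and $I>0$,*
$$\mathcal R_B\ \ge\ \frac1{18}\min\Big\{1,\frac{\varepsilon^2}{256\,\kappa^8I}\Big\}\,\mathcal L_B .$$

### Above the threshold, the rest of the atlas can save paired cells

To show that $k\log d$ is the true threshold, we use a single block with $p=q=d$ and identity covariances. Then $r_b^2=I$, $\tau_b=d^2$, and equation (2) becomes
$$\mathcal L_B(I)=\frac{Id^2}{BI+d^2}.$$

Given a family of atlases, let $\mathcal R_B^{\rm full}$ be the supremum of $\mathcal R_B$ over the family. This is the error of an estimator that is told which atlas it has. Let $\mathcal R_B^{\rm cov}$ be the minimax error over the union of the classes $\mathcal P$. This is the error of an estimator that knows the family, and hence the covariances, but not the atlas.

**Proposition 3.** *Let $k\ge4$ be even, let $d\to\infty$ through twice the primes, and let $1\le I=o(d)$. Put $I_*=\min(I,k\log d)$. There is a family of atlases with identity covariances, satisfying (A1) with $\kappa=2\sqrt k$, such that uniformly in $B\ge1$,*
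$$\mathcal R_B^{\rm cov}=(1+o(1))\,\mathcal L_B(I),$$
$$(1-o(1))\,\mathcal L_B(I_*)\ \le\ \mathcal R_B^{\rm full}\ \le\ \Big(\sqrt{\mathcal L_B(I_*)}+\sqrt{dI/B}\Big)^2 .$$
*If $I\le(k+1)\log d$, every atlas in the family has $\bar v\le(1+t)I$ outside a set of $P_0$-probability $e^{-\Omega(d)}$, for each fixed $t>0$.*

For $I\le k\log d$, the two errors agree asymptotically, because $\mathcal R_B^{\rm full}\le\mathcal R_B^{\rm cov}$.

Now take $I=(k+\varepsilon)\log d$ and a fixed target $0<\alpha<\varepsilon/(k+\varepsilon)$. Since $\mathcal L_B(I_*)\le I_*$, the full atlas guarantees recovery $\alpha$ with $O(d)$ paired cells. The covariances need
$$(1+o(1))\,\frac{\alpha}{1-\alpha}\,\frac{d^2}{I}$$
paired cells. The further saving thus jumps from none to order at least $d/\log d$. If $\log d\ll I\ll d$, every fixed target below 100% is reached with $O(d)$ paired cells.

## Discussion

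The threshold can be read as a comparison of two amounts of information. A diffuse dependence of strength $I$ costs about $I/2$ nats of mutual information. Bounded $k$th moments allow a modality to have as few as about $d^{k/2}$ states, that is, $(k/2)\log d$ nats of entropy. Below this level, the proof fits a random dependence into the marginals without involving their other structure. Above it, a strong dependence can be forced to follow that structure, and denoising with the atlas pays. A similar comparison between mutual information and a logarithm governs Gaussian database alignment [10].

The results also say what a method must rely on to beat the law. When (A1)–(A4) hold, a better model of each modality is not enough for a better guarantee. The method needs a further assumption about how the modalities are coupled, for example that their clusters correspond.

### Limitations

**Scope.** The bounds are worst-case guarantees for linear dependence in one population. They do not exclude gains for particular couplings, and they do not address the cell-type maps of ref. 1. The multipliers use the bounds $r_b$, and we do not analyse their estimation. We analysed no data.

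**Block size.** Proposition 1 is asymptotic. For the $5\times3$ leading block of ref. 1, only Proposition 2 applies, and its constants are poor.

The size condition in (A2) cannot simply be dropped. Let $x$ consist of $n$ independent signs $s$, forming the leading group, followed by their pairwise products. Build $y$ in the same way from $n$ signs $s'$. Hypercontractivity gives (A1). Allow dependence only in the leading block, with $I=2$ and constant variances within groups.

For a coupling in $\mathcal P$, let $M=\mathbb E\,ss'^\top$. The other blocks vanish, so $\mathbb E(s^\top Ms')^2=\|M\|^2$. Also $\mathbb E\,s^\top Ms'=\|M\|^2$, and hence $\|M\|\le1$. Predicting zero therefore has error at most $r_b^2/2$, whereas $\mathcal L_1=(1-o(1))r_b^2$. Trailing axes that are nonlinear functions of a few leading ones can thus be informative.

### Conclusions

For marginals with bounded $k$th moments and large, balanced blocks of zero or non-vanishing strength, oracle block shrinkage is minimax up to the noise margin while the strength in all but rare cells stays below $(k-\varepsilon)\log d$. Beyond $k\log d$, some atlases are worth far more than their covariances.

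## Methods

### Conventions

Integrals and $L^j$ norms $\|\cdot\|_j$ refer to $P_0$ unless stated otherwise. For a function $f(x,y)$, put $c(f)=\int zf$. A coupling with density $f$ has $\theta_a=\sqrt{\tau_a}\,c_a(f)$. The *row integrals* of $f$ are $\int f\,d\nu$, and its *column integrals* are $\int f\,d\mu$.

The $z_a$ are orthonormal, and they are orthogonal to every function of $x$ alone or $y$ alone. In particular, Bessel's inequality gives $\|c(f)\|\le\|f\|_2$.

Apply (A1) to $x$ given $y$, and then apply Minkowski's inequality to the sum of squares $\|My\|^2$. Repeating the argument with an independent copy $z'$ of $z$ gives
$$\|\langle M,z\rangle\|_k\le\kappa^2\|M\|,\qquad \Big\|\sum_aM_az_az'_a\Big\|_k\le\kappa^4\|M\| . \tag{3}$$
Put $n_b=\sum_{a\in b}\tau_az_a^2/\tau_b$. By (3), $\|n_b\|_2\le\kappa^4$ and $\|\bar v\|_2\le\kappa^4I$.

A quantity is *negligible* if it is $o((1+I)^{-m})$ for every fixed $m$. Positive powers of negligible quantities are negligible, as are their products with powers of $1+I$. Under (A4),
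$$I\le k\log d+\kappa^4I\,P_0\{\bar v>(k-\varepsilon)\log d\}^{1/2},$$
so $I=O(\log d)$ and every negative power of $d$ is negligible. Constants $C$ depend only on $k$, $\kappa$ and $\varepsilon$. Throughout, $\xi$ denotes an independent standard Gaussian variable or vector.

### A lower bound from Fisher information

We use the van Trees inequality [11] in its Hellinger form [12].

**Lemma 1.** *Let $K$ have independent $N(0,s_a^2)$ coordinates with $s_a>0$. Let $f_K$ be probability densities such that $K\mapsto\sqrt{f_K}$ is Lipschitz into $L^2$, and put $J_a=4\|\partial_a\sqrt{f_K}\|_2^2$. If $\psi(K)$ is bounded and Lipschitz, every estimator $\hat\psi$ based on $B$ draws from $f_K$ satisfies*
$$\mathbb E(\hat\psi-\psi)^2\ge\frac{(\mathbb E\,\partial_a\psi)^2}{B\,\mathbb EJ_a+s_a^{-2}} .$$

*Proof.* We may clip $\hat\psi$ to the range of $\psi$. Then $g(K)=\mathbb E(\hat\psi\mid K)$ is Lipschitz, and the Cramér–Rao inequality gives $(\partial_ag)^2\le BJ_a\operatorname{Var}(\hat\psi\mid K)$ almost everywhere. Gaussian integration by parts gives
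$$\mathbb E\,\partial_a\psi=\mathbb E\,\partial_ag+s_a^{-2}\,\mathbb E[K_a(\psi-g)].$$
Apply Cauchy–Schwarz, using $\mathbb E(\hat\psi-\psi)^2=\mathbb E\operatorname{Var}(\hat\psi\mid K)+\mathbb E(\psi-g)^2$. ∎

The lemma holds for any dominating measure.

### Bounded couplings

The next lemma adapts the clipping argument familiar from Grothendieck's inequality [13].

**Lemma 2.** *Assume (A1) and let $\rho>0$. For $\|R\|\le\rho$ there are functions $h_R$, with zero row and column integrals, such that*
$$c(h_R)=R,\qquad\|h_R\|_\infty\le16\kappa^4\rho,\qquad\|h_R-h_{R'}\|_2\le2\|R-R'\| .$$

*Proof.* Let $g_M$ be $\langle M,z\rangle$ clipped to $[-4\kappa^4\rho,4\kappa^4\rho]$. Changes in $M-c(g_M)$ along segments are integrals of the operator
$$\int z\otimes z\ \mathbf 1\{|\langle M,z\rangle|>4\kappa^4\rho\}.$$
By (3), Cauchy–Schwarz and Chebyshev's inequality, its norm is at most $\kappa^4\|M\|/(4\kappa^4\rho)$. This is at most $1/2$ when $\|M\|\le2\rho$.

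Hence $M\mapsto R+M-c(g_M)$ is a contraction of that ball. Its fixed point $M(R)$ is 2-Lipschitz in $R$ and satisfies $c(g_{M(R)})=R$.

Obtain $h_R$ from $g_{M(R)}$ by subtracting its row and column integrals and adding back its mean. This operation is an orthogonal projection, preserves $c$ and increases the supremum norm at most fourfold. ∎

*Proof of Proposition 2.* Take $\rho=\varepsilon/(16\kappa^4)$, $\lambda=\min(1,\rho^2/I)$ and $s_a^2=\lambda\sigma_a^2$. Let $\bar K_a$ be $K_a$ clipped to $[-s_a,s_a]$, with $\bar K_a=0$ if $\sigma_a=0$. Then $\|\bar K\|\le\rho$.

The density $f_K=1+h_{\bar K}$ lies between $1-\varepsilon$ and $1+\varepsilon$ and defines a coupling in $\mathcal P$. It has $J_a\le4/(1-\varepsilon)\le8$. Where $\sigma_a>0$, we have $\mathbb E\,\partial_a\bar K_a=\Pr(|\xi|<1)>2/3$.

By Lemma 1, the error in $c_a$ is at least
$$\frac{4/9}{8B+s_a^{-2}}\ \ge\ \frac{\lambda}{18\,(B+\sigma_a^{-2})}.$$
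Multiply by $\tau_a$ and sum. ∎

### A coupling for a random dependence

The following lemma is where the threshold arises. It uses a truncated exponential, as in Gaussian multiplicative chaos [14]. It also uses a repair of the marginals related to rounding in optimal transport [15].

**Lemma 3.** *Assume (A1)–(A4) and fix $t\in(0,1)$. Let $K$ have independent $N(0,s_a^2)$ entries with $0\le s_a^2\le(1-t)\sigma_a^2$. There is a random density $f$ of a coupling in $\mathcal P$ such that, up to negligible additive errors,*
$$\mathbb E\|c(f)-K\|^2=0,\qquad\mathbb E\int f\log f\le\tfrac12\sum_as_a^2,\qquad\mathbb E\int wf\le\int w$$
*for every non-random $w$ with $0\le w\le\bar v$.*

*Proof.* **Step 1: a capped exponential.** Put
$$H=\langle K,z\rangle,\qquad v=\sum_as_a^2z_a^2,\qquad G=e^{H-v/2}.$$
At each point, $H\sim N(0,v)$, so $\mathbb EG=1$ and $\mathbb E\,G\log G=v/2$. Set
$$V=(k-\varepsilon)\log d,\qquad T=d^{k/2-\varepsilon/4},\qquad\gamma=\frac{\varepsilon}{10k},\qquad\phi(u)=\min(e^{u-V/2},T).$$
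Let $S$ be the set on which $\bar v\le V$, $\|x\|^2\le d^\gamma p$ and $\|y\|^2\le d^\gamma q$. Then $P_0(S^c)$ is negligible. By (A2), $n_b\le Cd^{2\gamma}$ on $S$, and
$$\max_as_a^2\le CI/D,\qquad\sum_as_a^4\le CI^2/D. \tag{4}$$
Define $F=0$ outside $S$, and on $S$ put
$$F=\mathbb E_\xi\,\phi\big(H+\sqrt{V-v}\,\xi\big).$$
Since $0\le\phi'\le\phi$, we have $0\le\partial F/\partial H\le F\le\min(G,T)$.

**Step 2: its cross-covariance.** Expand $\phi(\sqrt V\xi)$ in orthonormal Hermite polynomials $\mathrm{He}_j$, with coefficients $\phi_j$. This gives
$$F=\mathbf 1_S\,(a_0+a_1H)+Q,\qquad a_0=\mathbb E\phi(\sqrt V\xi),\quad a_1=\mathbb E\phi'(\sqrt V\xi),$$
where $Q$ collects the terms of degree at least two.

The cap starts at $u=V+(\varepsilon/4)\log d$. By a Gaussian shift, both $1-a_0$ and $1-a_1$ lie between 0 and $\Pr\{\xi>\varepsilon\log d/(4\sqrt V)\}$, which is negligible. The same shift gives
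$$|\phi_j|\le\mathbb E|\mathrm{He}_j(\xi+\sqrt V)|\le CV^{j/2}\qquad(j\le k).$$
Moreover, $\sum_j\phi_j^2=\mathbb E\phi(\sqrt V\xi)^2\le T$.

For $z,z'\in S$, let $\Gamma=\sum_as_a^2z_az'_a$, so that $|\Gamma|\le V$. Apply Mehler's formula and split the sum at $j=k-1$:
$$\big|\mathbb E\,Q(z)Q(z')\big|=\Big|\sum_{j\ge2}\phi_j^2(\Gamma/V)^j\Big|\le C\big(\Gamma^2+T|\Gamma|^{k-1}\big).$$
By (3) and (4), $\|\Gamma\|_k\le CI/\sqrt D$ and $\|\langle z,z'\rangle\|_k\le C\sqrt D$. Hölder's inequality gives
$$\mathbb E\|c(Q)\|^2=\iint\mathbb E[Q(z)Q(z')]\,\langle z,z'\rangle\le C\big(I^2D^{-1/2}+I^{k-1}TD^{1-k/2}\big).$$
This is negligible, because $D\ge d^2$ and $k\ge4$ imply $TD^{1-k/2}\le d^{-\varepsilon/4}$.

For the remaining terms, $c(1)=0$ and $c(H)=K$. Bessel's inequality gives
$$\|c(\mathbf 1_{S^c})\|^2\le P_0(S^c),\qquad\mathbb E\|c(\mathbf 1_{S^c}H)\|^2\le\int_{S^c}v\le\kappa^4I\,P_0(S^c)^{1/2}.$$
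Thus $\mathbb E\|c(F)-K\|^2$ is negligible. So is $1-\mathbb E\int F=1-a_0P_0(S)$.

**Step 3: its marginals and noise.** Fix $x$, and let $A$ be the row integral of $F$ at $x$. Either $A$ vanishes for all $K$, or $A>0$ and $\|x\|^2\le d^\gamma p$. By (A1), Hölder's inequality and $F\le T$,
$$\|\nabla_KA\|=\|x\|\,\Big\|\int\frac{\partial F}{\partial H}\,y\,d\nu\Big\|\le\kappa\|x\|\,T^{1/k}A^{1-1/k}.$$
Regard $A^{1/k}$ as a function of the standard Gaussians $K_a/s_a$ with $s_a>0$. Its squared Lipschitz constant is at most
$$C\,\frac I{pq}\,d^\gamma p\,T^{2/k}\le CI\,d^{\gamma-\varepsilon/(2k)}=CI\,d^{-4\gamma},$$
and its mean is at most 1.

A function of standard Gaussians with Lipschitz constant $L$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$. Therefore
$$\Pr\{A>1+d^{-\gamma}\}\le\exp\big(-d^{2\gamma}/(CI)\big). \tag{5}$$
The same bound holds for each column.

The noise $N_b=\int n_bF$ also has mean at most 1. By (3),
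$$\|\nabla_KN_b\|\le C(d^{2\gamma}T)^{1/k}N_b^{1-1/k}.$$
So $N_b^{1/k}$ has squared Lipschitz constant at most $CId^{\gamma-1}$, and $\Pr\{N_b>1+\varepsilon/2\}$ is negligible.

**Step 4: an exact coupling.** Obtain $F^*$ from $F$ by setting to zero every row and column whose integral exceeds $1+d^{-\gamma}$. By (5) and $F\le T$, $\mathbb E\|F-F^*\|_2^2$ is negligible. Combining this with Step 2 and $\int F^*\le1+d^{-\gamma}$ shows that
$$\Delta=\Big|1-\int F^*\Big|+\|c(F^*)-K\|$$
has negligible mean. Put $\delta=(\mathbb E\Delta+d^{-\gamma})^{1/2}$, which is negligible.

Call $K$ *good* if $\Delta\le\delta/(32\kappa^4)$ and, in every block,
$$N_b\le1+\varepsilon/2,\qquad\sum_{a\in b}\tau_aK_a^2\le r_b^2.$$
The last sum has mean at most $(1-t)r_b^2$ and variance at most $Cr_b^4/D$. There are at most $\kappa^2$ blocks. By Step 3 and the inequalities of Markov and Chebyshev, $K$ is good outside an event of negligible probability.

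For good $K$, let $F_1=(1-\delta)F^*$. Write $A_1(x)$ and $A_2(y)$ for its row and column integrals, and put $m=1-\int F_1$. For large $d$,
$$A_1\le1-0.9\delta,\qquad A_2\le1-0.9\delta,\qquad0\le m\le1.1\delta.$$
Lemma 2 supplies $h$ with $c(h)=(1-\delta)(K-c(F^*))$ and $\|h\|_\infty\le\delta/2$. Define
$$e=(1-A_1)+(1-A_2)-m+h,\qquad f=F_1+e .$$
Then $0\le e\le3$ and $\int e=m$, and every row and column integral of $f$ equals 1.

Functions of one modality do not affect $c$, so $c(f)=(1-\delta)K$ exactly. This gives the first bound in (1), including in blocks with $r_b=0$. The second holds for large $d$ because
$$\int n_bf\le1+\varepsilon/2+\kappa^4\sqrt{3m}.$$

For other $K$, take $F_1=0$ and $f=e=1$. In all cases $f$ defines a coupling in $\mathcal P$, and $0\le F_1\le G$. The quantity $\mathbb E\int e=\mathbb E\int(G-F_1)$ is negligible.

**Step 5: the three estimates.** First,
$$\mathbb E\|c(f)-K\|^2\le\delta^2I+(\mathbb E\|K\|^4)^{1/2}\Pr(K\text{ not good})^{1/2},$$
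which is negligible. Next,
$$\mathbb E\int wf\le\int w+\|w\|_2\Big(3\,\mathbb E\int e\Big)^{1/2},$$
and the last term is negligible.

Finally, convexity of $u\log u$ and $F_1\le G$ give $f\log f\le F_1\log G+e\,(1+\log(G+3))$. Treating $G\le1$ and $G>1$ separately, we obtain
$$f\log f\le G\log G+\big(e+\min(G-F_1,1)\big)\big(3+|\log G|\big).$$
The first term has expected integral $\frac12\sum_as_a^2$. In the second term, the first factor is at most 4 and has negligible expected integral. Also $\mathbb E\int(\log G)^2=\int(v+v^2/4)\le C(1+I)^2$. Cauchy–Schwarz completes the proof. ∎

### From one paired cell to every budget

The couplings of Lemma 3 need not vary smoothly with $K$. We replace them with the solutions of a convex problem, whose Fisher information can be bounded from values of the objective alone.

We use Csiszár's inequality [16, Theorem 2.2]. If $f^*$ minimizes the relative entropy $\mathrm{KL}(\cdot\|g)$ over a convex set, with finite minimum, then every $f$ in that set satisfies
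$$\mathrm{KL}(f\|g)\ge\mathrm{KL}(f\|f^*)+\mathrm{KL}(f^*\|g).$$

*Proof of Proposition 1.* Only the lower bound remains. Discard the coordinates with $\sigma_a=0$, on which $c$ vanishes throughout $\mathcal P$. Fix a small $t>0$, and put
$$s_a^2=\frac{1-t}{(1+t)^2}\,\sigma_a^2,\qquad I_0=\sum_as_a^2,\qquad v=\sum_as_a^2z_a^2,\qquad\Lambda=\frac{1+I}{t^2}.$$
Let $K$ have independent $N(0,s_a^2)$ entries.

**Step 1: a smooth family.** For densities $f$ of couplings in $\mathcal P$, define
$$\mathcal E(f)=\int f\log f+\frac12\int vf,\qquad\Psi(M)=\min_f\Big\{\mathcal E(f)+\frac\Lambda2\|c(f)-M\|^2\Big\}.$$
By (A1), $\mathbb E\|z\|^2$ is bounded over all couplings, so $c$ is $L^1$-continuous on their densities. Together with Fatou's lemma, this shows that the feasible set is closed in $L^1$. It is convex and contains the density 1.

The objective is strictly convex and lower semicontinuous, and its sublevel sets are uniformly integrable. It therefore has a unique minimizer $f_M$. Put $\eta(M)=\Lambda(M-c(f_M))$.

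By first-order optimality, $f_M$ also minimizes $\mathcal E(f)-\langle\eta(M),c(f)\rangle$ over the feasible set. For any $\eta$,
$$\mathcal E(f)-\langle\eta,c(f)\rangle=\mathrm{KL}\big(f\,\big\|\,e^{\langle\eta,z\rangle-v/2}/Z(\eta)\big)-\log Z(\eta), \tag{6}$$
where $Z(\eta)=\int e^{\langle\eta,z\rangle-v/2}$ is finite because $v$ is positive definite in the retained coordinates. Csiszár's inequality gives
$$\mathcal E(f)-\mathcal E(f_M)-\langle\eta(M),c(f)-c(f_M)\rangle\ge\mathrm{KL}(f\|f_M). \tag{7}$$

Write $\eta=\eta(M)$ and $\eta'=\eta(M')$. Add (7) with $f=f_{M'}$ to the inequality with $M$ and $M'$ exchanged. Since $(u-u')(\log u-\log u')\ge4(\sqrt u-\sqrt{u'})^2$,
$$4\big\|\sqrt{f_M}-\sqrt{f_{M'}}\big\|_2^2\le\langle\eta-\eta',M-M'\rangle-\|\eta-\eta'\|^2/\Lambda .$$
Thus $\eta$ and $\sqrt{f_M}$ are Lipschitz, and $J_a\le\partial_a\eta_a$ almost everywhere. Inequality (7) and convexity of the squared norm also give
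$$\Psi(M')\ge\Psi(M)+\langle\eta(M),M'-M\rangle. \tag{8}$$

**Step 2: two values of $\Psi$.** Take $\eta=M$ in (6), drop the relative entropy and complete the square:
$$\Psi(M)\ge\Big(1-\frac1{2\Lambda}\Big)\|M\|^2-\log Z(M).$$
Since $\mathbb EZ(K)=1$, Jensen's inequality gives
$$\mathbb E\Psi(K)\ge I_0-t^2/2. \tag{9}$$

Fix a block $b$ with $r_b>0$. Let $u_a=\tau_a/\max_{a'\in b}\tau_{a'}$ on $b$, and $u_a=0$ elsewhere. By (A2) and (A3), $U=\sum_au_as_a^2\ge1/C$.

The matrix with entries $K'_a=(1+tu_a)K_a$ meets the hypotheses of Lemma 3. Its variances sum to at most $I_0+(2t+t^2)U$. Use the resulting density as a competitor in $\Psi(K')$, with $w=v$. Because $\Lambda$ times a negligible quantity tends to zero,
$$\mathbb E\Psi(K')\le I_0+(t+t^2/2)\,U+o(1). \tag{10}$$

**Step 3: Fisher information and error.** Put $j_a=\mathbb E\,\partial_a\eta_a(K)$. Integration by parts gives $\mathbb E[K_a\eta_a(K)]=s_a^2j_a$. Combining (8)–(10),
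$$t\sum_au_as_a^2j_a\le(t+t^2/2)\,U+t^2/2+o(1).$$
The variances $s_a^2$ have a common value $s_b^2$ on $b$. So for large $d$,
$$\bar j:=\frac1{\tau_b}\sum_{a\in b}\tau_aj_a=\frac1U\sum_au_as_a^2j_a\le1+Ct .$$

Apply Lemma 1 to $\psi=c_a(f_K)=K_a-\eta_a(K)/\Lambda$. This function is bounded by 1 in absolute value, and $\mathbb E\,\partial_a\psi=1-j_a/\Lambda$. By Cauchy–Schwarz, every estimator has average error in block $b$ at least
$$\sum_{a\in b}\tau_a\frac{(1-j_a/\Lambda)^2}{Bj_a+s_b^{-2}}\ \ge\ \tau_b\,\frac{(1-\bar j/\Lambda)^2}{B\bar j+s_b^{-2}}\ \ge\ (1-Ct)\,\frac{r_b^2\tau_b}{Br_b^2+\tau_b}.$$

The random coupling $f_K$ always lies in $\mathcal P$, and it depends on neither $b$ nor $B$. Summing over blocks gives $\mathcal R_B\ge(1-Ct)\mathcal L_B$ for all $B$, once $d$ is large. Since $t$ was arbitrary, the proposition follows. ∎

### Atlases that save more

*Proof of Proposition 3.* **Step 1: the family.** The first modality uses a standard polynomial construction of limited independence. Let $d=2\ell$, with $\ell>m=k/2$ prime. Draw $g$ uniformly from the polynomials over $\mathbb F_\ell$ of degree at most $m$ with no constant term. Independently, draw $\zeta$ uniformly from the fourth roots of unity.

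Let $x$ list the real and imaginary parts of $\sqrt2\,w_n$, where
$$w_n=\zeta\,e^{2\pi\mathrm i\,g(n)/\ell},\qquad n\in\mathbb F_\ell .$$
Then $x$ is centred, has identity covariance and satisfies $\|x\|^2=d$. Each of its values has probability at least $1/(4\ell^m)\ge d^{-k/2}$.

By Newton's identities, two $m$-tuples in $\mathbb F_\ell$ with the same first $m$ power sums are permutations of each other. Hence $\mathbb E|\sum_nu_nw_n|^{2m}\le m!\,\|u\|^{2m}$ for complex $u$. This gives (A1) for $x$ with constant $\sqrt k$.

Let $\mathcal W$ be the convex set of $d\times d$ matrices with $\|W\|^2\le I$ and $\|W\|_{\rm op}^2\le9I/d$. For $W\in\mathcal W$, let $\nu_W$ be the distribution of
$$y=W^\top x'+\Sigma^{1/2}\xi,\qquad\Sigma=\mathrm{Id}-W^\top W,\qquad x'\sim\mu. \tag{11}$$
It has identity covariance and satisfies (A1) with constant $2\sqrt k$. The family consists of the pairs $(\mu,\nu_W)$.

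Every coupling has noise exactly $d^2$, so $\mathcal P$ does not depend on $\varepsilon$. Also $\bar v=(I/d)\|y\|^2$ and $\|y\|\le3\sqrt I+\|\xi\|$. Gaussian concentration then gives the last assertion of the proposition.

**Step 2: covariances alone.** Single-block shrinkage gives $\mathcal R_B^{\rm cov}\le\mathcal L_B(I)$.

For the converse, use the couplings (11) with $x=x'$, for which $\theta=W$. Their Fisher information in a direction $\dot W$ is
$$\operatorname{tr}(\dot W\Sigma^{-1}\dot W^\top)+\tfrac12\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|^2\le(1+o(1))\|\dot W\|^2,$$
because $\|W\|_{\rm op}\to0$ uniformly on $\mathcal W$.

Let $K$ have independent $N(0,(1-t)I/d^2)$ entries, and let $W(K)$ be its Euclidean projection onto $\mathcal W$. Projection is 1-Lipschitz and monotone, so $J_a\le1+o(1)$ and $\partial_aW_a\ge0$.

The standard bound $\|K\|_{\rm op}\le(2+o(1))\sqrt{I/d}$ and the law of large numbers put $K$ in the interior of $\mathcal W$ with probability tending to one. There $\partial_aW_a=1$, so $\mathbb E\,\partial_aW_a\ge1-o(1)$. Summing Lemma 1 over entries and letting $t\to0$ gives $\mathcal R_B^{\rm cov}\ge(1-o(1))\mathcal L_B(I)$.

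**Step 3: lower bound with the full atlas.** For any fixed $\varepsilon\in(0,1/2]$, restrict to strength $(1-\varepsilon)I_*$. The bound on $\|y\|$ in Step 1 verifies (A4), so Proposition 1 applies. Since $\mathcal L_B((1-\varepsilon)I_*)\ge(1-\varepsilon)\mathcal L_B(I_*)$, letting $\varepsilon\to0$ gives the lower bound.

**Step 4: upper bound with the full atlas.** If $I_*=I$, use single-block shrinkage. Otherwise, denoise each cell by $\hat y=\mathbb E(W^\top x'\mid y)$, computed in model (11). This function is determined by the atlas, because $y-\hat y=-\Sigma\nabla\log\nu_W(y)$ and $\Sigma$ is the covariance of the Gaussian components of the finite mixture $\nu_W$. It satisfies
$$\mathbb E\|\hat y\|^2\le I,\qquad y-\hat y=\Sigma^{1/2}\,\mathbb E(\xi\mid y),\qquad\mathbb E\|y-\hat y\|^2\le d .$$

Take any coupling of $\mu$ and $\nu_W$, and write
$$\theta=\mathbb E\,x\hat y^\top+\theta',\qquad\theta'=\mathbb E\,x(y-\hat y)^\top .$$
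Adjoin $\xi$ by drawing it from its conditional distribution given $y$ in (11), conditionally independently of $x$. Then $\xi$ is standard Gaussian and $\theta'=\mathbb E[x\xi^\top]\Sigma^{1/2}$.

Let $O$ be an event of probability at least $d^{-k/2}$, and put $u=\mathbb E(\xi\mid O)$. Jensen's inequality gives
$$e^{\|u\|^2}\le\mathbb E(e^{\langle u,\xi\rangle}\mid O)\le d^{k/2}e^{\|u\|^2/2},$$
so $\|u\|^2\le k\log d$. Apply this to each value of $x$ and use Bessel's inequality:
$$\|\theta'\|^2\le\mathbb E\|\mathbb E(\xi\mid x)\|^2\le k\log d=I_* .$$

Estimate $\mathbb E\,x\hat y^\top$ by its sample average, with mean squared error at most $dI/B$. Estimate $\theta'$ by its sample average multiplied by $BI_*/(BI_*+d^2)$, with mean squared error at most $\mathcal L_B(I_*)$. Minkowski's inequality bounds the error of the sum and completes the proof. ∎

## References

1. *Estimating Cross-Modal Dependence with Fewer Paired Cells.* Manuscript. Its Propositions S9 and S10 are cited as described in its main text.
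2. Sun, Y. et al. What matters for cross-modal alignment. arXiv:2611.20000 (2026).
3. Pinsker, M. S. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16**, 120–133 (1980).
4. Bickel, P. J., Ritov, Y. & Wellner, J. A. Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Ann. Stat.* **19**, 1316–1346 (1991).
5. Berrett, T. B. Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729 (2024).
6. Tran, C. & Li, X. Inference for directions in canonical correlation analysis with partially paired data. arXiv:2610.27320 (2026).
7. Göpfert, C. et al. When can unlabeled data improve the learning rate? arXiv:1905.11866 (2019).
8. Golovnev, A., Pál, D. & Szörényi, B. The information-theoretic value of unlabeled data in semi-supervised learning. arXiv:1901.05515 (2019).
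9. Ţifrea, A., Yüce, G., Sanyal, A. & Yang, F. Can semi-supervised learning use all the data effectively? A lower bound perspective. arXiv:2311.18557 (2023).
10. Dai, O. E., Cullina, D. & Kiyavash, N. Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459 (2023).
11. Gill, R. D. & Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79 (1995).
12. Gassiat, E. & Stoltz, G. The van Trees inequality in the spirit of Hájek and Le Cam. *Stat. Sci.* **39** (2024).
13. Pisier, G. Grothendieck's theorem, past and present. *Bull. Am. Math. Soc.* **49**, 237–323 (2012).
14. Berestycki, N. An elementary approach to Gaussian multiplicative chaos. *Electron. Commun. Probab.* **22** (2017).
15. Altschuler, J., Weed, J. & Rigollet, P. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Adv. Neural Inf. Process. Syst.* **30** (2017).
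16. Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3**, 146–158 (1975).
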